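\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{On the Number of Likelihood Ratios of the Synthetic Channels in Polar Codes over Generic Symmetric Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A synthetic channel of a polar code over a symmetric binary-input discrete memoryless channel (BIDMC) is a mixture of binary symmetric channels (BSCs), and the number of these BSCs measures the size of its exact description. For underlying channels made of $n$ BSCs and the completely noisy channel, Jiao, Cheng, Tang and Xu bounded this number from above, for a fixed block length $N$ and large $n$. This paper determines its maximum, which almost every such channel attains, within a factor $\exp(O(N/n^4))$, with no relation imposed between $N$ and $n$. The index of the synthetic channel is assumed to be $L$-balanced, which means that a run of equal digits starting at position $t$ has length at most $Lt$. The constants depend only on $L$, and at every block length this assumption excludes at most a fraction $1/(2^L-1)$ of the indices. The exponent $4$ is optimal, and some restriction on the runs is necessary. Moreover, for $L$-balanced indices, the suitably normalized growth rate is determined to any prescribed order in $1/n$ by a prefix of bounded length.
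\end{abstract}
\vspace{1ex}
{\noindent\small{\bf Keywords:} Polar code; BIDMC; synthetic channel; likelihood ratio; random switching channel; irreducible polynomial}

\section{Introduction}

The polar codes of Arikan \cite{Arikan09} reach the capacity of symmetric binary-input discrete memoryless channels (BIDMCs) with encoders and decoders of low complexity. Their construction turns $N=2^k$ copies of a channel $W$ into synthetic channels $A_\alpha(W)$, $\alpha\in\{0,1\}^k$, by applying two transformations $A_0$ and $A_1$ in the order given by the digits of $\alpha$. The information bits are then placed on the most reliable of these channels.

The reliabilities can in principle be computed by density evolution \cite{Tanaka09}. The distributions involved have so many mass points, however, that they are usually replaced by degraded and upgraded approximations \cite{Vardy13}. Exact descriptions have also been studied. Wang and Li \cite{Wang15} used symmetries to count the distinct transition probabilities, and obtained closed forms for the binary symmetric channel (BSC) at the indices $N-2^j$. Xu, Wiese and Boche \cite{Xu26} derived analytic expressions for the Bhattacharyya parameters.

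The work closest to ours is that of Jiao, Cheng, Tang and Xu \cite{Jiao25} (see also \cite{Jiao25b}), who write $A_\alpha(W)$ as a random switching channel (RSC) of the least possible number $\phi(A_\alpha(W))$ of BSCs. If $W$ consists of $n$ BSCs and the completely noisy channel, their Theorem~10 gives
\begin{equation}\label{old}
\phi(A_\alpha(W))\le \frac{2^{b(\alpha)}(2n)^N}{\varphi(\alpha)}+g_\alpha(n),
\end{equation}
where $b(\alpha),\varphi(\alpha)$ are explicit integers and $g_\alpha$ is an unspecified polynomial of degree less than $N$. The proof iterates a bound for a single run of equal digits, and the iteration yields an explicit polynomial $\Psi_\alpha(n)$. No matching lower bound is given there. Also, (\ref{old}) is informative only when $n$ is large in terms of $\alpha$, whereas in coding the channel is fixed and $N$ grows.

In this paper we estimate the maximum $\Phi_\alpha(n)$ of $\phi(A_\alpha(W))$ over these channels from both sides, uniformly in $N$. The maximum is attained by the \emph{generic} channels, those whose $n$ crossover probabilities are algebraically independent, and thus for almost all crossover probabilities. For a positive integer $L$, we call $\alpha$ \emph{$L$-balanced} if a run starting at position $t\ge1$ always has length at most $Lt$. Every $\alpha$ is balanced for some $L$, and for every $k$ the proportion of sequences that are not $L$-balanced is at most $\sum_{t\ge1}2^{-Lt}=1/(2^L-1)$. For all $n$, all $k$ and all $L$-balanced $\alpha$ we prove
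\begin{gather}
\Psi_\alpha(n)\,e^{-O(N/n^4)}\le\Phi_\alpha(n)\le\Psi_\alpha(n),\label{new1}\\
\Phi_\alpha(n)=\frac{2^{b(\alpha)}(2n+\sigma)^N}{\varphi(\alpha)}\,e^{O(N/n^2)},\label{new2}
\end{gather}
with constants depending only on $L$. Here $\sigma=2^l-1$ if the first run of $\alpha$ is $0^l$, and $\sigma=1$ otherwise. The lower bounds have content as soon as $n$ exceeds a constant depending on $L$, however long the code is. We also show that the finer terms of the growth rate depend on bounded prefixes of $\alpha$.

The lower bounds are obtained by regarding the likelihood ratios as rational functions and recovering, by unique factorization, the way in which they were computed. The only non-elementary tool is the effective form of Noether's irreducibility theorem \cite{Ruppert86,Kaltofen95}.

Section~\ref{sec2} translates the problem into one on rational functions and gives the upper bounds. Section~\ref{sec3} studies the factors of these functions and settles the case of bounded block length. Section~\ref{sec4} passes to arbitrary block lengths, proves (\ref{new1}) and (\ref{new2}), and discusses their sharpness. Section~\ref{sec5} concludes the paper.

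\section{Likelihood Ratios of Arikan Transformations}\label{sec2}

\subsection{Symmetric BIDMCs and Runs}

We follow the notation of \cite{Jiao25}. Let $[n]=\{0,\dots,n-1\}$, and let $\mathrm B(\varepsilon)$ be the BSC with crossover probability $\varepsilon$. The RSC $\sum_jq_j\mathrm B(\varepsilon_j)$ uses $\mathrm B(\varepsilon_j)$ with probability $q_j$ and reveals $j$ to the receiver. We write $W\cong W'$ if the likelihood ratios of the two channels have the same distribution under uniform input, and $\phi(W)$ is the least number of BSCs in an RSC equivalent to $W$. Let $\mathcal W_n$ be the set of channels
\[
W\cong\sum_{j\in[n+1]}q_j\mathrm B(\varepsilon_j),\qquad q_j>0,\quad 0\le\varepsilon_0<\dots<\varepsilon_{n-1}<\varepsilon_n=\tfrac12,
\]
and let $\Phi_\alpha(n)=\max_{W\in\mathcal W_n}\phi(A_\alpha(W))$. For $W\in\mathcal W_n$, the channel $A_\alpha(W)$ has exactly $2\phi(A_\alpha(W))-1$ distinct likelihood ratios.

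Let $T$ be the involution $T(x)=(1-x)/(1+x)$. It satisfies $T(1/x)=-T(x)$ and $T(-x)=1/T(x)$. The image of a likelihood ratio under $T$ is called a \emph{bias}. We use the following standard rules for a symmetric channel $W$ (cf.\ \cite{Urbanke08} and \cite[Theorem~5 and Lemma~4]{Jiao25}). The biases of $A_0(W)$ are the products of two biases of $W$. The likelihood ratios of $A_1(W)$ are the products of two likelihood ratios of $W$, the product $0\cdot\infty$ being omitted.

Suppose that $\alpha$ has $r\ge1$ runs, of lengths $l_1,\dots,l_r$. Put $m_i=2^{l_i}$ and $N_i=m_1\cdots m_i$, so that $N_0=1$ and $N_r=N$. If the $i$th run consists of zeros, let
\[
\psi_i(M)=\binom{M+m_i-1}{m_i},\qquad \gamma_i=2^{m_i-1}m_i!,
\]
and if it consists of ones, let
\[
\psi_i(M)=\sum_{j=1}^{m_i}2^{j-1}\binom Mj\binom{m_i}j,\qquad \gamma_i=m_i!.
\]
The numbers $1+\psi_i(M)$ are the single-run bounds of \cite[Theorem~8]{Jiao25}. Define
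\[
R_i=1+2\,\psi_i\circ\dots\circ\psi_1(n),\qquad \Psi_\alpha(n)=\frac{R_r+1}2,\qquad \Gamma_i=\gamma_i\Gamma_{i-1}^{m_i},
\]
where $R_0=2n+1$ and $\Gamma_0=1$.

In (\ref{old}), $b(\alpha)$ is the integer with binary expansion $\alpha$, and $\varphi(\alpha)=\varphi_r$, where $\varphi_0=2$ and $\varphi_i=m_i!\,\varphi_{i-1}^{m_i}$. Appending the $i$th run changes $b$ into $m_ib$ for zeros and into $m_ib+m_i-1$ for ones. Hence induction gives
\begin{equation}\label{Gamma}
\Gamma_r=\varphi(\alpha)\,2^{-b(\alpha)-1}.
\end{equation}
If $\alpha$ is $L$-balanced, then with $D=2L+1$ we have
\begin{equation}\label{bal}
N_1\le2^L,\qquad N_i\le N_{i-1}^D\quad(i\ge2).
\end{equation}

\subsection{Likelihood Ratios as Rational Functions}

Let $x_0,\dots,x_{n-1}$ be variables. Put $S_0=\{0\}\cup\{\pm x_a:a\in[n]\}$ if $\alpha$ begins with $0$, and $S_0=\{1\}\cup\{x_a^{\pm1}:a\in[n]\}$ otherwise. For $1\le i\le r$, let
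\[
S_i=\{T(f_1\cdots f_{m_i}):f_1,\dots,f_{m_i}\in S_{i-1}\}\subset\mathbb Q(x_0,\dots,x_{n-1}).
\]
The sets $S_i$ are alternately of \emph{bias type} and of \emph{ratio type}, a run of zeros being applied to a set of bias type. A set of bias type consists of $0$ and pairs $\pm f$, and a set of ratio type consists of $1$ and pairs $f^{\pm1}$. The unpaired element is called the \emph{erasure}. We write
\[
X_i=|S_i|,\qquad Y_i=(\Gamma_iX_i)^{1/N_i},\qquad Y_i^*=(\Gamma_iR_i)^{1/N_i}.
\]

Consider the tree of height $i$ in which a node of height $t$ has $m_t$ children. A \emph{labeling} places elements of $S_0$ on its $N_i$ leaves. The \emph{value} of any other node is the image under $T$ of the product of the values of its children. Thus $S_i$ is the set of possible values of the root.

For $\ell\in\mathbb R^n$, substitute $x_a=T(e^{-\ell_a})$ or $x_a=e^{-\ell_a}$, according as $S_0$ is of bias or ratio type. Then $f\in S_i$ becomes $T(e^{-\Lambda_f(\ell)})$ or $e^{-\Lambda_f(\ell)}$, according to the type of $S_i$, where the log-likelihood ratio $\Lambda_f(\ell)$ is real and $\Lambda_f(0)=0$.

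Let $V(f)$ be the set of variables on which $f$ depends. The \emph{defect} of $f\in S_i$ is $N_i-|V(f)|$, and $f$ is \emph{full} if its defect is zero.

\begin{lemma}\label{generic}
1. We have $2\Phi_\alpha(n)-1=X_r$. The maximum is attained whenever $\varepsilon_0,\dots,\varepsilon_{n-1}$ are algebraically independent over $\mathbb Q$.

\noindent 2. Each $f\in S_i$ comes from a labeling which uses no variable outside $V(f)$.

\noindent 3. $X_i$ is a polynomial in $n$ of degree $N_i$, and for each integer $z\ge0$,
\begin{equation}\label{weak}
X_i\ge\binom{N_i+n-1}{N_i}\ge\binom{N_i}z\binom{n-1}z.
\end{equation}
\end{lemma}
\begin{proof}
If $\varepsilon_0>0$, then by the two product rules the log-likelihood ratios of $A_\alpha(W)$ are the numbers $\Lambda_f(\ell)$, $f\in S_r$, where $\ell_a=\ln((1-\varepsilon_a)/\varepsilon_a)$. They are distinct if the $\varepsilon_a$ are algebraically independent. If $\varepsilon_0=0$, each likelihood ratio is computed by a tree in which $0\cdot\infty$ does not occur, so its logarithm is the limit of some $\Lambda_f$ as $\ell_0\to\infty$. This proves the first assertion.

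For the second, set $\ell_a=0$ for all $x_a\notin V(f)$. This leaves $f$ unchanged and turns the corresponding leaves into erasures.

It follows that the number $c_j$ of elements with a prescribed set of $j$ variables does not depend on $n$, and $X_i=\sum_{j\le N_i}c_j\binom nj$. Now use only the labels $x_0,\dots,x_{n-1}$ and differentiate at $(\frac12,\dots,\frac12)$. At this point all nodes of the same height have the same value in $(0,1)$. So $\partial f/\partial x_a$ is a fixed nonzero constant times the number of leaves labeled $x_a$, and $f$ determines these $n$ numbers. This gives the first inequality in (\ref{weak}) and the degree of $X_i$. The second inequality is one term of Vandermonde's identity.
\end{proof}

\subsection{Upper Bounds}

The inequality $X_i\le R_i$ below is the argument of \cite{Jiao25} in our notation.

\begin{lemma}\label{upper}
1. $X_i\le R_i$ for all $i$, with equality for $i\le2$.

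\noindent 2. Suppose that $\alpha$ is $L$-balanced, $1\le t\le r$, and $N_t\ge\omega\ge1$. For $n$ large in terms of $L$ and $\omega$, and with constants depending only on them,
\[
\ln Y_r\le\ln Y_t+O(n^{-\omega}),\qquad \ln Y_r^*\le\ln Y_t^*+O(n^{-\omega}).
\]
\end{lemma}
\begin{proof}
Let $S_{i-1}$ have $M$ pairs, choose a representative of each, and put $m=m_i$. For a run of zeros, a product of $m$ elements is $0$ or a signed monomial of degree $m$ in the representatives. For a run of ones, it is a monomial whose exponent $e\in\mathbb Z^M$ satisfies $\sum|e_j|\le m$. Hence $X_i\le2\psi_i(M)+1$, with equality if the representatives are multiplicatively independent modulo $\pm1$.

This independence is clear for $S_0$. For $S_1$ the representatives may be taken as $T(x^e)$, with nonzero exponents $e$ no two of which are equal or opposite. Given a nontrivial relation, choose $\theta\in\mathbb R^n$ such that, for the exponents occurring in it, the numbers $|e\cdot\theta|$ are positive and distinct with maximum $\pi$. At $x_a=\exp(\sqrt{-1}\,\theta_a)$ we have $|T(x^e)|=|\tan(e\cdot\theta/2)|$. Exactly one of these functions has a pole there, and the others are finite and nonzero. This is a contradiction.

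For both kinds of run we have $\gamma_i(2\psi_i(M)+1)\le(2M+1+2m)^m$, since $2\psi_i(M)+1$ is at most $2\binom{M+m}m$ for zeros and at most $\binom{2M+m}m$ for ones. Therefore $\ln Y_i-\ln Y_{i-1}$ and $\ln Y_i^*-\ln Y_{i-1}^*$ are at most $2m_i/X_{i-1}$. Let $i>t$ and $z=\lceil\omega\rceil+D$. If $N_{i-1}\ge z$, this quantity is $O(n^{-z}/N_{i-1})$ by (\ref{bal}) and (\ref{weak}). For the boundedly many other $i$ it is $O(n^{-N_{i-1}})=O(n^{-\omega})$. Summing over $i$ proves the second assertion.
\end{proof}

\section{Factorization of Likelihood Ratios}\label{sec3}

\subsection{Some Elementary Properties of Forms}

Write $x_a=y_a/z_a$. A \emph{form} over a field $\mathbb K$ of characteristic zero is a polynomial which is homogeneous in each pair $(y_a,z_a)$. Its \emph{multidegree} is the vector of its degrees in these pairs, and it \emph{involves} $x_a$ if the $a$th degree is positive. Factors of forms are forms.

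A rational function is a quotient $f=P_f/Q_f$ of coprime forms of a common multidegree $\deg f=(\deg_af)_a$, and these forms are unique up to a common scalar. For the value of a labeling, $\deg_af$ is at most the number of occurrences of $x_a$. We call $f$ \emph{prime} if it is nonconstant and both $P_f$ and $Q_f$ are irreducible. The field is $\mathbb Q$ unless another is named. By Gauss's lemma, when some variables are moved into the field, coprime forms remain coprime, and irreducible forms remain irreducible or become constants.

\begin{lemma}\label{sep}
Let $f,g$ be nonconstant rational functions over $\mathbb K$ in disjoint sets of variables, with $\deg_af=1$ for some $a$. Then $T(fg)$ is prime over $\mathbb K$, of multidegree $\deg f+\deg g$.
\end{lemma}
\begin{proof}
The numerator and denominator of $T(fg)$ are the coprime forms $Q_fQ_g\mp P_fP_g$. If one of them is reducible, it has a nonconstant factor $p$ not involving $x_a$. Write $P_f=P'y_a+P''z_a$ and $Q_f=Q'y_a+Q''z_a$. Then $p$ divides $Q'Q_g\mp P'P_g$ and $Q''Q_g\mp P''P_g$. As $P_g,Q_g$ are coprime, $p$ divides $P'Q''-P''Q'$, which is nonzero since $f$ depends on $x_a$. So $p$ involves only variables of $f$. Since $P_g,Q_g$ are linearly independent over $\mathbb K$, it then divides both $P_f$ and $Q_f$, which is impossible.
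\end{proof}

We need the following theorem of Kaltofen \cite{Kaltofen95}; see also Ruppert \cite{Ruppert86}. For each $d\ge2$ and each number of variables at least two, there are integer polynomials of degree at most $12d^6$ in the coefficients of a polynomial $F$ of degree at most $d$ which, over any field, all vanish if and only if $\deg F<d$ or $F$ is reducible over the algebraic closure. The application of these \emph{Noether forms} to pencils is well known (cf.\ \cite{BCN}), as is the use of coprime degrees to obtain absolute irreducibility (cf.\ \cite{BCG10}).

\begin{lemma}\label{pencil}
Let $F,G$ be coprime forms over $\mathbb K$ of the same multidegree $e$, with $\gcd_ae_a=1$ and $\sum_ae_a\le d$. Then $cF+G$ is irreducible for all but at most $12d^6$ elements $c\in\mathbb K$.
\end{lemma}
\begin{proof}
The case $\sum e_a=1$ is clear. For a new variable $u$, the form $uF+G$ is irreducible over $\mathbb K(u)$ by Gauss's lemma. Its irreducible factors over the algebraic closure are conjugate, and so have equal multidegrees. Their number divides every $e_a$, hence it is one. Thus some Noether form, evaluated at $uF+G$, is a nonzero polynomial in $u$ of degree at most $12d^6$. Every exceptional $c$ is a root of it.
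\end{proof}

\begin{corollary}\label{split}
Let $F,G$ be coprime forms over $\mathbb Q$ of the same multidegree $e$, with $1\le\sum e_a\le d$. There are at most $2^{s+7}d^7$ rational functions $c$ with $|V(c)|\le s$ such that $\gcd\{e_a:x_a\notin V(c)\}=1$ and $FP_c+GQ_c$ is a product of two forms, each involving a variable outside $V(c)$.
\end{corollary}
\begin{proof}
For such a $c$, choose at most $1+\log_2d$ variables outside $V(c)$ whose degrees $e_a$ have greatest common divisor one. Add a variable outside $V(c)$ from each of the two factors. A uniformly random set $J$ of variables contains all the chosen ones and misses $V(c)$ with probability at least $2^{-s-3}/d$. When this happens, $c$ is an exceptional element of Lemma~\ref{pencil} for $\mathbb K=\mathbb Q(x_a:x_a\notin J)$. Each $J$ accounts for at most $12d^6$ functions $c$, and the bound follows by averaging.
\end{proof}

Factorization determines a function only up to a scalar. To fix the scalar, we call $f\in S_i$ \emph{normal} if $\Lambda_f$ is unbounded on $\mathbb R^n$. We also fix a vector $\ell^*\in\mathbb R^n$ whose coordinates are linearly independent over $\mathbb Q$.

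\begin{lemma}\label{normal}
1. Suppose that $f$ and $\lambda f$ lie in $S_i$, where $\lambda\in\mathbb Q$. If $S_i$ is of ratio type, then $\lambda=1$. If it is of bias type and both functions are normal, then $\lambda=\pm1$.

\noindent 2. The limit $\tau(f)=\lim_{u\to\infty}\Lambda_f(u\ell^*)/u$ exists, and $f$ is normal if $\tau(f)\ne0$. At a node formed by a run of ones, $\tau$ is the sum of its values at the children. At a node formed by a run of zeros, it is up to sign its value at one of the children.
\end{lemma}
\begin{proof}
For ratio type, evaluate at $\ell=0$. For bias type, a normal function satisfies $\sup_\ell|f|=1$. For the second assertion, a run of ones adds the log-likelihood ratios $\Lambda_j$ of the children. A run of zeros produces $2\operatorname{artanh}\prod_j\tanh(\Lambda_j/2)$, which differs by a bounded amount from its usual min-sum approximation $\prod_j\operatorname{sgn}\Lambda_j\cdot\min_j|\Lambda_j|$.
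\end{proof}

In particular, at a node of height $i$, $\tau$ is a signed sum of its values at $2^{\lfloor i/2\rfloor}$ or more distinct leaves.

\subsection{Trees with Few Repeated Variables}

In this subsection the implied constants may depend on the first $i$ runs of $\alpha$.

\begin{lemma}\label{defect}
1. A full element is prime and normal, and has degree one in each of its variables.

\noindent 2. Let $i\ge2$ and let $f\in S_i$ have defect one. Then some irreducible factor of $P_fQ_f$ involves all of $V(f)$. The irreducible factors involving just one variable contribute to $f$ either nothing or a factor $(y_az_a)^{\pm1}$. If $S_i$ is of bias type, then $f$ is normal.
\end{lemma}
\begin{proof}
The first assertion follows from Lemma~\ref{sep} by induction and from Lemma~\ref{normal}. The same induction shows that every labeling with distinct variables and no erasure has a full value.

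For the second, take a labeling which uses only $V(f)$. It has either one erasure or one variable $x_a$ occurring twice. Let $g_1,\dots,g_m$ be the values of the children of the root. If some child is full and shares no variable with the others, then $f$ is prime by Lemma~\ref{sep}, and the claims on the factors hold.

Otherwise $m=2$, both children are full, and both contain $x_a$. Put $G_j=T(g_j)=P_j/Q_j$. Then
\[
f=\frac{G_1+G_2}{1+G_1G_2}=\frac{P_1Q_2+P_2Q_1}{P_1P_2+Q_1Q_2}.
\]
Each $G_j$ is a product of at least two full elements of $S_{i-2}$, only one of which contains $x_a$. So Lemma~\ref{sep} shows that $T(G_1G_2)$ and $T(G_1/G_2)$ are prime. If $i\ge3$, these full elements have different sets of variables, and nothing cancels in $G_1G_2^{\pm1}$. The two displayed forms are then irreducible. If $i=2$, the $G_j$ are signed Laurent monomials, and $x_a$ cancels in exactly one of $G_1G_2^{\pm1}$. One displayed form is then $y_az_a$ times an irreducible form in the other $N_2-2\ge2$ variables. The other one is irreducible and involves all of $V(f)$.

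Finally, let $S_i$ be of bias type. Some child, say $g_1$, is full. Set $\ell_b=0$ for all $x_b\notin V(g_1)$, so that at most one leaf outside $g_1$ is not erased. The children are formed by a run of zeros, and hence $g_2,\dots,g_m$ become erasures. Thus $\Lambda_f$ restricts to $\Lambda_{g_1}$, which is unbounded.
\end{proof}

\begin{theorem}\label{fixed}
For each fixed $i\ge3$ we have $\ln Y_i\ge\ln Y_{i-1}-O(n^{-4})$.
\end{theorem}
\begin{proof}
Put $m=m_i$ and $d=N_{i-1}\ge4$. Call $(f_1,\dots,f_m)\in S_{i-1}^m$ \emph{wide} if $|\bigcup_jV(f_j)|\ge N_i-3$. By Lemma~\ref{generic}, all but a fraction $O(n^{-4})$ of the tuples are wide. We show that the product of a wide tuple determines its entries up to order and, for bias type, up to signs. Then at most $\gamma_i$ wide tuples have the same product, which gives $\gamma_iX_i\ge X_{i-1}^m(1-O(n^{-4}))$ as required.

Two full entries share at most three variables, so their sets of variables differ. An irreducible factor involving $d$ variables can occur only in a full entry. Hence these factors do not cancel in the product, and their sets of variables match the numerators with the denominators. By Lemmas~\ref{normal} and \ref{defect}, the full entries are determined. We divide them out, and we are done if at most one entry remains.

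Otherwise the remaining defects are $(1,1)$, $(1,2)$ or $(1,1,1)$. The remaining entries have disjoint sets of variables, except that in the first case they may share one variable $x_a$. By Lemma~\ref{defect}, the factors of their product which involve $d-1$ variables reveal $V(f)$ for every entry $f$ of defect one. The exponent in $f$ of any irreducible form can then be read from the product, unless the form involves only the shared variable. By Lemma~\ref{defect} again, the quotient of two candidates for $f$ is a constant times $(y_az_a)^e$. This quotient is homogeneous of degree zero, so $e=0$, and Lemma~\ref{normal} fixes the constant. At most one entry is now left, and it is found by division.
\end{proof}

The next lemma shows that a bounded number of repetitions does no harm in a sufficiently high tree.

\begin{lemma}\label{deep}
For every positive integer $\rho$ there is an $h=h(\rho)$, with $2^h\ge\rho$, such that the following holds for each fixed $i\ge h$. For all but $O_\rho(n^{N_i-\rho})$ labelings, the value $f$ is prime, it has degree one in at least $\rho$ variables, and $\tau(f)$ is an integer combination of the $\ell_a^*$ with at least $\rho$ nonzero coefficients.
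\end{lemma}
\begin{proof}
Choose $t_0$ with $2^{\lfloor t_0/2\rfloor}\ge3\rho$, and let $h=2t_0$. We may discard the labelings with at most $N_i-\rho$ distinct variables. Call a variable, and also its leaf, \emph{free} if it occurs exactly once. Fewer than $2\rho$ leaves are not free. The claim on $\tau$ follows from the remark after Lemma~\ref{normal}.

Let $\mathbb K$ be the field generated by the repeated variables. Consider the trivial valuation, or the valuation given by an irreducible form in the repeated variables. Let $\kappa$ be the corresponding residue field of $\mathbb K$. The value of a node reduces to $\infty$ or to a rational function over $\kappa$ in the free variables below it, and reduction commutes with $T$. Call the node \emph{dead} if its reduction lies in $\kappa\cup\{\infty\}$, and \emph{singular} if its reduction is $0$ or $\infty$.

If a product of functions in disjoint sets of variables is a nonzero constant, then each factor is constant. Therefore a dead internal node either has a singular child or has only dead children. Moreover, all children of a singular node are dead. Indeed, their product reduces to $\pm1$, and the same observation applies after each child is rescaled to a unit by an element of $\mathbb K$. A dead leaf is not free. By induction, a dead node of height $t$ has at least $2^{\lfloor t/2\rfloor}$ leaves which are not free. So no node of height at least $t_0$ is dead, for any of our valuations.

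For the trivial valuation, this says that these nodes are nonconstant over $\mathbb K$. Lemma~\ref{sep} over $\mathbb K$ then shows that $f$ is prime over $\mathbb K$ and has degree one in at least $2^{i-t_0}\ge\rho$ free variables. The root is not singular for the other valuations, so $P_fQ_f$ has no factor involving only repeated variables. Hence $f$ is prime over $\mathbb Q$.
\end{proof}

\section{Synthetic Channels in Long Polar Codes}\label{sec4}

In a long code every variable is repeated many times, and we shall use random trees to produce prime values. Suppose that reduced pairs $(P_w,Q_w)$ of elements of the sets $S_t$ are placed at nodes $w$ of the corresponding heights, whose subtrees partition the leaves. For a node $v$ above them, define its \emph{formal pair} by
\begin{equation}\label{formal}
(P_v,Q_v)=\Big(\prod_wQ_w-\prod_wP_w,\ \prod_wQ_w+\prod_wP_w\Big),
\end{equation}
where $w$ runs over the children of $v$ and no common factor is removed. The value of $v$ is $P_v/Q_v$. The multidegree $\delta(v)$ of the pair is the sum of those of the children, and its entries add up to at most the number of leaves of $v$. We call $v$ \emph{sound} if $P_v,Q_v$ are irreducible and not proportional.

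Let $c$ be a proper descendant of $v$ which carries a pair. The \emph{side nodes} are the siblings of the nodes other than $v$ on the path from $v$ to $c$. By (\ref{formal}), we can write $P_v=FP_c+GQ_c$, where $F,G$ depend only on the side nodes and have multidegree $\delta(v)-\delta(c)$. The same holds for $Q_v$, and the next lemma applies to either expression.

\begin{lemma}\label{path}
Let $v$ have at most $d$ leaves, and let the pairs of the side nodes be random and independent. Suppose that, for each side node $w$ and each irreducible form $p$, the probability that $w$ is sound and $p\mid P_wQ_w$ is at most $\epsilon$. Then the probability that all side nodes are sound but $F,G$ are not coprime is at most $2d^2\epsilon$.
\end{lemma}
\begin{proof}
The pair $(F,G)$ is computed by walking down the path from the initial pair $(1,0)$ or $(0,1)$. At each node above $c$ we first replace $(F,G)$ by $(G-F,G+F)$. Then, for each child $w$ which is a side node, we replace $(F,G)$ by $(FP_w,GQ_w)$.

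The very first step gives nonzero constants. Later steps of the first kind act on coprime nonconstant forms, and keep them nonzero and coprime. A step of the second kind does so too, if $w$ is sound and neither $P_w$ nor $Q_w$ divides the current $FG$. This product is independent of $w$ and has at most $2d$ irreducible factors. There are at most $d$ side nodes, so the union bound applies.
\end{proof}

\subsection{Block Lengths Polynomial in $n$}

From now on $\alpha$ is $L$-balanced. Fix $\rho$, let $h=h(\rho)$, assume $r\ge h$, and put $s=N_h$. By (\ref{bal}) there are only finitely many possibilities for the first $h$ runs. In this subsection the constants depend only on $L$ and $\rho$, and $n$ is large in terms of them.

Let $\mathcal B$ be the set of prime elements of $S_h$ having degree one in at least $\rho$ variables. By Lemmas~\ref{generic} and \ref{deep},
\begin{equation}\label{blocks}
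|\mathcal B|=X_h(1-O(n^{-\rho}))=\Theta(n^s).
\end{equation}
In the tree of height $i\ge h$, place independent uniform elements of $\mathcal B$ at the nodes of height $h$, and call these nodes \emph{blocks}. The set $\mathcal B$ is invariant under permutations of the variables. So a block depends on $\rho$ prescribed variables with probability at most $(s/n)^\rho$. Conditioning on all blocks below $v$ but one, we obtain
\begin{equation}\label{anti}
\Pr(\delta(v)=e)\le(s/n)^\rho
\end{equation}
for every vector $e$ and every node $v$ of height at least $h$.

We call the assignment of the blocks \emph{regular} if all nodes of height at least $h$ are sound and have normal values, and any two of them of the same height have different multidegrees.

\begin{lemma}\label{regular}
The assignment is regular with probability $1-O(N_i^9n^{-\rho})$. At most $\Gamma_i/\Gamma_h^{N_i/s}$ regular assignments give the same value at the root.
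\end{lemma}
\begin{proof}
Put $d=N_i$. By (\ref{anti}), the condition on the multidegrees fails with probability $O(d^2n^{-\rho})$.

For a block $c$ and a real number $u$ we have $\Pr(\tau(c)=u)=O(n^{-\rho})$. Indeed, outside the exceptional set of Lemma~\ref{deep}, this equation forces $\rho$ prescribed variables to lie in $V(c)$. By Lemma~\ref{normal}, the largest atom of the distribution of $\tau$ does not increase in a run of ones, and is multiplied by at most $2m_t\le m_t^2$ in a run of zeros. Thus $\tau$ vanishes at some node with probability $O(d^3n^{-\rho})$, and otherwise all values are normal.

Suppose now that the condition on the multidegrees holds, and that $v$ is a lowest node which is not sound. Its children are sound and have different multidegrees, so $P_v,Q_v$ are coprime. Hence the value of $v$ is not prime, and one of the two forms is reducible. For a fixed $v$ with fewer than $\rho+2$ blocks, this has probability $O(n^{-\rho})$ by Lemma~\ref{deep} and (\ref{blocks}).

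Let $v$ have at least $\rho+2$ blocks. The probability that some set of at most two variables meets $V(c)$ for all these blocks $c$ is at most $n^2(2s/n)^{\rho+2}=O(n^{-\rho})$. Outside this event, suppose that $P_v$ is a product of two nonconstant forms; the case of $Q_v$ is the same. Choose a variable in each factor, and then a block $c$ depending on neither. Then
\begin{quote}
$(*)$\quad all side nodes are sound, and $P_v=FP_c+GQ_c$ is a product of two forms, each involving a variable outside $V(c)$.
\end{quote}

We bound the probability of $(*)$ for fixed positions $v$ and $c$. By Lemma~\ref{path} and (\ref{anti}), the case that $F,G$ are not coprime contributes $O(d^2n^{-\rho})$. Let $e=\delta(v)-\delta(c)$. If $\gcd\{e_a:x_a\notin V(c)\}\ne1$, then some prime number $q\le d$ divides all these $e_a$. Fix $q$ and condition on every block except one block $c'\ne c$ below $v$. The set $\{x_a:q\nmid\deg_ac'\}$ is then prescribed outside $V(c)$, so there are at most $2^s$ possibilities for it. It has at least $\rho$ elements and lies in $V(c')$. This case therefore contributes $O(dn^{-\rho})$. In the remaining case, condition on the side nodes. By Corollary~\ref{split} and (\ref{blocks}), the contribution is $O(d^7n^{-s})$, and $s\ge\rho$. Summing over $v$ and $c$ proves the first assertion.

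In a regular assignment, the value of a node of height $t>h$ determines the product of the values of its children. Nothing cancels in this product, and the multidegrees match the numerators with the denominators. By Lemma~\ref{normal}, there are at most $\gamma_t$ possibilities for the ordered tuple of the children. The second assertion follows from $\prod_{t=h+1}^i\gamma_t^{N_i/N_t}=\Gamma_i/\Gamma_h^{N_i/s}$.
\end{proof}

\subsection{Arbitrary Block Lengths}

The union bounds above are useless when $N$ exceeds every fixed power of $n$. For such lengths we keep only two variables and move the others into the field. At each stage we then give up one small subtree, whose value serves as the constant in Lemma~\ref{pencil}.

\begin{theorem}\label{prefix}
For all positive integers $L$ and $\omega$ there are $h\ge2$ and $C$ such that, for every $n\ge1$ and every $L$-balanced $\alpha$ with $r\ge h$ runs,
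\[
|\ln Y_r-\ln Y_h|\le Cn^{-\omega}.
\]
\end{theorem}
\begin{proof}
Let
\[
E=2D^3,\qquad H=2E\omega,\qquad\rho=4EH,\qquad h=h(\rho),\qquad s=N_h.
\]
We have $1\le X_i\le R_i\le(2n+1)^{N_i}$. Also, $N_i^{-1}\ln\Gamma_i=\sum_{t\le i}N_t^{-1}\ln\gamma_t$ is increasing in $i$, and it is bounded in terms of $L$ by (\ref{bal}). So we may assume that $n$ is large in terms of $L$ and $\omega$.

The upper bound for $Y_r$ is in Lemma~\ref{upper}. If $N\le n^H$, Lemma~\ref{regular} gives
\[
\Gamma_rX_r\ge(\Gamma_h|\mathcal B|)^{N/s}\big(1-O(n^{9H-\rho})\big),
\]
and the lower bound follows from (\ref{blocks}). Assume therefore that $N>n^H$.

Let $\mathbb K=\mathbb Q(x_2,\dots,x_{n-1})$. Call $f\in S_t$ \emph{admissible} if $|\deg_0f-\deg_1f|=1$, $f$ is prime over $\mathbb K$, and $Q_f-P_f$ is reducible over $\mathbb K$. If $f$ and $\lambda f$ are admissible, with $\lambda\in\mathbb K$, then $Q_f-\lambda P_f$ is reducible. So Lemma~\ref{pencil} shows that
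\begin{equation}\label{scalars}
\text{an admissible $f\in S_t$ has at most $12N_t^6$ admissible multiples $\lambda f$.}
\end{equation}

For every $t$ with $N_t\ge n^{2\omega}$, we construct a probability distribution $\mu_t$ on the admissible elements of $S_t$ with $\deg_0f-\deg_1f=1$, such that
\begin{equation}\label{spread}
\mu_t\{f:p\mid P_fQ_f\}\le N_t^{-3E}
\end{equation}
for every irreducible form $p$ over $\mathbb K$. We write the largest atom of $\mu_t$ as $e^{-\eta_tN_t}$. Then $0\le\eta_t\le N_t^{-1}\ln X_t\le\ln(2n+1)$, and it suffices to prove
\begin{equation}\label{goal}
\eta_t\ge\ln Y_h-N^{-1}\ln\Gamma_r-O(n^{-\omega})
\end{equation}
uniformly in $t$.

\medskip\noindent\emph{1. Heights with $n^{2\omega}\le N_t\le n^H$.}
Take the random assignment of Lemma~\ref{regular} in the tree of height $t$. For a block $c$, the variable $\xi=\deg_0c-\deg_1c$ is symmetric, and satisfies $|\xi|\le s$, $\Pr(\xi=0)\ge1/2$ and $\Pr(\xi=1)\ge1/(2n)$. Fix four blocks, the first two lying below different children of the root. Let $\mathcal G$ be the event that the assignment is regular, that $\xi$ equals $1,1,-1,0$ on these four blocks, and that its sum over the other blocks is zero.

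The number of other blocks is even. So their sum is $Z+Z'$, with $Z,Z'$ independent, identically distributed, symmetric, and taking at most $N_t$ values. It vanishes with probability $\sum_u\Pr(Z=u)^2\ge1/N_t$. Hence
\[
\Pr(\mathcal G)\ge\frac1{16n^3N_t}-O(n^{9H-\rho})\ge n^{-H-4}.
\]

Let $\mu_t$ be the law of the value $f$ of the root, conditioned on $\mathcal G$. Then $f$ is prime over $\mathbb Q$ and depends on $x_0$, so it is prime over $\mathbb K$. By (\ref{formal}), $Q_f-P_f$ is a product in which at least two factors involve $x_0$. Thus $f$ is admissible. By Gauss's lemma, a form $p$ over $\mathbb K$ divides at most one irreducible form over $\mathbb Q$, up to a scalar. So $p\mid P_fQ_f$ prescribes the whole multidegree of $f$. By (\ref{anti}), its conditional probability is $O(n^{H+4-\rho})$, which is at most $n^{-3EH}$. This gives (\ref{spread}). Finally, Lemma~\ref{regular} gives
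\[
e^{-\eta_tN_t}\le n^{H+4}\,\Gamma_t\,(\Gamma_h|\mathcal B|)^{-N_t/s},
\]
and (\ref{goal}) follows for these heights.

\medskip\noindent\emph{2. Construction for $N_i>n^H$.}
Let $j'$ be the largest index with $N_{j'}\le N_i^{1/2}$. Since $n$ is large, $j'\ge3$. Choose $j\in\{j'-2,j'-1\}$ with $i-j$ odd. Then $i-j\ge3$ and $N_{j+3}>N_i^{1/2}$, so (\ref{bal}) gives
\begin{equation}\label{scale}
n^{2\omega}<N_i^{1/E}\le N_j\le N_i^{1/2}.
\end{equation}
In particular, $\mu_j,\dots,\mu_{i-1}$ have already been defined.

Fix a path from the root $v$ of height $i$ to a node of height $j$. For $j\le t<i$ there are $m_{t+1}-1$ side nodes of height $t$, so the total number of side nodes is odd, say $2b+1$. Give them independent values, using $\mu_t$ at height $t$, and then interchange $x_0$ and $x_1$ in a fixed set of $b$ of them. At the end of the path place an independent uniform element $c$ of $S_j\cap\mathbb K$, with the pair $(c,1)$. Applying (\ref{weak}) with $n-2$ variables and $z=4E^2$, we get
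\begin{equation}\label{constants}
|S_j\cap\mathbb K|\ge N_j^{4E^2}\ge N_i^{4E}.
\end{equation}

Compute the formal pairs over $\mathbb K$. Then $P_v=cF+G$ and $Q_v=cF'+G'$, and the multidegree $(e_0,e_1)$ of these forms satisfies $e_0-e_1=1$. Call the outcome \emph{successful} if both $(F,G)$ and $(F',G')$ are coprime and $P_v,Q_v$ are irreducible. By (\ref{spread}) and (\ref{scale}), Lemma~\ref{path} applies with $\epsilon=N_i^{-3}$. Together with Lemma~\ref{pencil} and (\ref{constants}), it bounds the probability of failure by $4/N_i+24N_i^{6-4E}\le1/2$.

Every child of $v$ has a nonzero formal multidegree. By (\ref{formal}), each of $Q_v\pm P_v$ is therefore zero or reducible. In a successful outcome the irreducible forms $P_v,Q_v$ are thus not proportional, and the value of $v$ is admissible. Let $\mu_i$ be its law conditioned on success. If $F,G$ are coprime, a given irreducible $p$ divides $cF+G$ for at most one $c$, and the same holds for $F',G'$. Hence the left side of (\ref{spread}) is at most $4N_i^{-4E}\le N_i^{-3E}$.

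\medskip\noindent\emph{3. The atoms of $\mu_i$.}
We count the successful outcomes with a given value at the root. The formal pair of every node on the path is coprime, since by (\ref{formal}) a common factor would pass up to the root. So the value of a path node above $c$ determines, up to a scalar, the two products $\prod P_w$ and $\prod Q_w$ over its children. They are coprime and of positive formal degree, hence nonzero, and each has at most $N_i$ irreducible factors.

The numerator and denominator of a side child are among these factors. By (\ref{scalars}), there are at most $12N_i^8$ possibilities for its value. Once the side children are chosen, the child on the path is found by division. There are at most $N_i/N_j$ side nodes in all. The factor at most $2$ caused by conditioning is absorbed by the probability of the value of $c$. Therefore
\[
e^{-\eta_iN_i}\le(12N_i^8)^{N_i/N_j}\prod_{t=j}^{i-1}e^{-\eta_tN_t(m_{t+1}-1)}.
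\]
Since $\sum_{t=j}^{i-1}N_t(m_{t+1}-1)=N_i-N_j$, we obtain from (\ref{scale}), for large $n$,
\begin{align*}
\eta_i&\ge\min_{j\le t<i}\eta_t-N_i^{-1/2}\ln(2n+1)-N_i^{-1/E}\ln(12N_i^8)\\
&\ge\min_{j\le t<i}\eta_t-N_i^{-1/(2E)}.
\end{align*}
The numbers $N_i>n^H$ are distinct powers of two. So these losses add up to $O(n^{-H/(2E)})=O(n^{-\omega})$, and (\ref{goal}) holds at all heights. This completes the proof.
\end{proof}

Notice that $Y_h^{N_h}=\Gamma_hX_h$ is a polynomial in $n$ which depends only on the first $h$ runs and can be found by a finite enumeration. Thus Theorem~\ref{prefix} gives an expansion of $\ln Y_r$ to any order in $1/n$, uniformly over the $L$-balanced sequences.

\subsection{Number of BSCs in the Synthetic Channels}

\begin{theorem}\label{main}
For every positive integer $L$ there is a constant $C_L$ such that, for all $n,k\ge1$ and every $L$-balanced $\alpha\in\{0,1\}^k$, with $N=2^k$,
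\[
\Psi_\alpha(n)\exp\Big(-\frac{C_LN}{n^4}\Big)\le\Phi_\alpha(n)\le\Psi_\alpha(n).
\]
Moreover, $\phi(A_\alpha(W))=\Phi_\alpha(n)$ for every $W\in\mathcal W_n$ whose crossover probabilities $\varepsilon_0,\dots,\varepsilon_{n-1}$ are algebraically independent over $\mathbb Q$. If $\alpha$ has at most two runs, then $\Phi_\alpha(n)=\Psi_\alpha(n)$.
\end{theorem}
\begin{proof}
By Lemmas~\ref{generic} and \ref{upper}, only the lower bound for $r\ge3$ remains. As $R_r\le(2n+1)^N$, we may assume that $n$ is large. Take $h$ from Theorem~\ref{prefix} with $\omega=4$, and let $h'=\min\{h,r\}$. There are finitely many possibilities for the first $h'$ runs, so Theorems~\ref{prefix} and \ref{fixed} give
\[
\ln Y_r\ge\ln Y_{h'}-O(n^{-4})\ge\ln Y_2-O(n^{-4}).
\]
Since $N_2\ge4$ and $Y_2^*=Y_2$, Lemma~\ref{upper} gives $\ln Y_r^*\le\ln Y_2+O(n^{-4})$. Hence
\begin{equation}\label{ratio}
X_r/R_r=(Y_r/Y_r^*)^N\ge e^{-O(N/n^4)}.
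\end{equation}
Finally, $\Phi_\alpha(n)/\Psi_\alpha(n)=(X_r+1)/(R_r+1)\ge X_r/R_r$.
\end{proof}

\begin{corollary}\label{cor}
Let $\alpha$ be $L$-balanced. Put $\sigma=m_1-1$ if $\alpha$ begins with $0$, and $\sigma=1$ otherwise. The following hold with constants depending only on $L$.

\noindent 1. The estimate (\ref{new2}) is valid. In particular, for fixed $L$ and $n\to\infty$, $\Phi_\alpha(n)$ is asymptotic to the main term of (\ref{old}) if and only if $N=o(n)$.

\noindent 2. Over the channels $W\in\mathcal W_n$ with $2n+1$ outputs, the minimum of the average number of outputs of $A_\alpha(W)$ per likelihood ratio is
\[
\frac{\varphi(\alpha)}2\Big(\frac{2n+1}{2n+\sigma}\Big)^Ne^{O(N/n^2)}.
\]
For $n$ large in terms of $L$, this minimum is smaller than $\varphi(\alpha)/2$.
\end{corollary}
\begin{proof}
Put $m=m_i$, $y=2M+1\ge3$ and $U=\gamma_i(2\psi_i(M)+1)$. For a run of zeros, $U=\gamma_i+\prod_{j\in[m]}(2M+2j)$. For a run of ones, $U/m!$ is the coefficient of $u^m$ in
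\[
\frac{(1+u)^M}{(1-u)^{M+1}}=(1-u^2)^{-1/2}\exp(y\operatorname{artanh}u).
\]
In that case $U=y^m+\frac16m(m-1)(2m-1)y^{m-2}+\cdots$, with nonnegative coefficients. In both cases $U\ge y^m+y^{m-2}$. For zeros, this follows from $U=y^2+3$ when $m=2$, and from $(y-1)(y+3)\ge y^2$ when $m\ge4$.

These formulas show that $Y_i^*$ increases with $i$, that $Y_1=(2n+\sigma)e^{O(n^{-2})}$, and that $Y_1\ge(2n+1)(1+c_Ln^{-2})$ for some $c_L>0$. By (\ref{ratio}) and Lemma~\ref{upper},
\[
\ln Y_1-O(n^{-4})\le\ln Y_r\le\ln Y_1+O(n^{-2}).
\]
By (\ref{Gamma}) we have $X_r=2^{b(\alpha)+1}Y_r^N/\varphi(\alpha)$. Since $\Phi_\alpha(n)=(X_r+1)/2$ and $X_r\ge n^2/2$, the first assertion follows. The channel $A_\alpha(W)$ has $2^{b(\alpha)}(2n+1)^N$ outputs. So the minimum in the second assertion is exactly $\frac12\varphi(\alpha)((2n+1)/Y_r)^N$, and both claims on it follow.
\end{proof}

Notice that the lower bound $\varphi(\alpha)/2$ for this average in \cite[Theorem~10]{Jiao25} has to be read as a limit. For fixed $\alpha$ and generic channels, the average approaches it from below.

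As an example, take the alternating sequences $\alpha=1010\cdots$. Here $\Gamma_2=16$ and $\Gamma_r^{1/N}\to2^{4/3}$. Since $X_i^{1/N_i}$ is nonincreasing, the following limit exists, and the proof of Theorem~\ref{main} gives
\[
\lim_{k\to\infty}\Phi_\alpha(n)^{1/2^k}=2^{-1/3}(n^4+2n^3+2n^2+n+1)^{1/4}+O(n^{-3}).
\]

We finish by showing that Theorem~\ref{main} is sharp in two respects.

\begin{theorem}
There is a $c>0$ such that the following hold for all large $n$.

\noindent 1. $\Phi_{010}(n)\le(1-cn^{-4})\Psi_{010}(n)$.

\noindent 2. $\Phi_\alpha(n)\le e^{-cN}\Psi_\alpha(n)$ for some $\alpha=101^l$, with $l$ depending on $n$.
\end{theorem}
\begin{proof}
For $\alpha=010$, the set $S_2$ contains all monomials $x_ax_b=T(T(x_ax_b)\cdot1)$. They form about $n^4/8$ unordered pairs, which $\psi_3$ counts separately. However, these pairs have only $\binom{n+3}4\sim n^4/24$ different products. As $\Psi_{010}$ has degree $8$, the first assertion follows.

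For $\alpha=101^l$, the elements of $S_2$ are
\[
\frac{x^e+x^{e'}}{1+x^{e+e'}}=\frac{C_{e-e'}}{C_{e+e'}},\qquad C_e=C_{-e}=x^{e/2}+x^{-e/2},
\]
where $\sum|e_a|\le2$ and $\sum|e'_a|\le2$. Only $p\sim n^4/3$ functions $C_e$ are available here, whereas $S_2$ has $M\sim n^4/2$ pairs. Fix a large constant $K$ and choose $m=2^l\in[Kn^4,2Kn^4]$. Then $X_3\le2^p\binom{2m+p}p$ and $R_3\ge\binom mM$. So
\[
\ln(R_3/X_3)\ge(M-p)\ln K-O(n^4),
\]
with an absolute implied constant. This exceeds $n^4$ if $K$ is large enough, while $N=4m\le8Kn^4$.
\end{proof}

\section{Conclusions}\label{sec5}

We counted the BSCs in the synthetic channels of polar codes by viewing their likelihood ratios as rational functions of the channel parameters. For generic channels in $\mathcal W_n$ and $L$-balanced indices, the count equals an explicit polynomial up to a factor $\exp(O(N/n^4))$, at every block length. Consequently, the leading coefficient in the bound of Jiao, Cheng, Tang and Xu is exact for every index. For $L$-balanced indices it also gives the exponential growth rate in $N$, up to an error $O(n^{-2})$, once $2n$ is replaced by $2n+\sigma$.

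The exponent $4$ cannot be increased, and the restriction on the runs cannot simply be dropped. We did not optimize the constants, and the lower bounds give no useful information for small $n$. In particular, the growth rate over a single BSC is not determined here.

\end{document}
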